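# Mean-field recall of Hebbian sequences is limited by the backward reach of the Hebbian kernel

Claude

*Autonomous unpublished manuscript*

**A sequence stored by temporally asymmetric Hebbian learning blurs as it is replayed. Farrell and Pehlevan related the tempo of replay to the Hebbian kernel and left this blurring as a limitation of their model. Here, we determine how much of it can be removed by choosing the kernel. We use their nonlinear mean-field equations, with a uniform tutor and a cue far from the ends of the sequence. Fidelity is the mean overlap of the network with a copy of the tutor signal played at a constant tempo. Among kernels that extend at most $s$ pattern durations to the post-before-pre side, the best fidelity over $P$ patterns is $P^{-1/(4s+6)}$, up to absolute constants. The upper bound allows any integrable pre-before-post side, any strength, and any tempo. When the backward coefficients are a sum of $s$ geometric sequences, the optimal exponent is $1/(8s+6)$. Finally, we construct kernels of infinite reach that replay a sequence almost perfectly for all time.**

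Hebbian learning | sequences | spike-timing-dependent plasticity | order barriers

## Significance

Sequence learning is usually attributed to the side of the plasticity window on which presynaptic activity comes first. In a standard mean-field model, we prove that no design of this side keeps a steadily replayed sequence sharp. The longest sequence that can be recalled at a fixed, modest fidelity grows exponentially with the extent of the other side.

---

Hebbian learning can store a sequence of activity patterns so that one pattern later triggers the rest (1, 2). In rate networks, recall is a pulse that travels along the stored patterns (3). Farrell and Pehlevan (4) extended this theory to arbitrary plasticity kernels and computed the tempo of the pulse. They also observed that the pulse widens and loses height, even when recall is stable, and they suggested nonlinear learning rules, modulated interactions, or delays as remedies.

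Their model already contains a free function, the kernel, so it is natural to ask how much the kernel can do alone. We answer with a bound for all kernels of a given backward reach and with examples that attain it.

## Results

**Sequence Model Definition.** In ref. 4, a tutor holds a rate network in each of a series of independent Gaussian patterns $\boldsymbol\xi^\mu$ for a time $T$. An integrable kernel $w$, a function of postsynaptic minus presynaptic time, produces the weights

$$W=\frac1N\sum_{\mu,k}a_k\,\boldsymbol\xi^{\mu+k}(\boldsymbol\xi^\mu)^\top,\qquad a_k=\int w(t)\,(T-|t-kT|)_+\,dt.$$

The $a_k$ are absolutely summable. Every real, absolutely summable sequence arises this way: take $w(t)=T^{-2}a_k\,[4-6(t/T-k)]$ on $[kT,(k+1)T)$.

We start from the mean-field equations for the overlaps $q_\mu$ of the network with the patterns (Eq. 9 of ref. 4), with the sigmoid used there:

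$$\dot{\boldsymbol q}=-\boldsymbol q+g(t)A\boldsymbol q,\qquad g=G(\|A\boldsymbol q\|^2+\rho^2),\qquad G(x)=\sqrt{\frac{2/\pi}{\sigma^2+x}}. \tag{1}$$

Here $A=(a_{\mu-\nu})$, $\sigma>0$ is the width of the sigmoid, $\rho\ge0$ is the noise strength, and $\|\cdot\|$ is the 2-norm. We take $\mu\in\mathbb Z$ and $q_\mu(0)=\delta_{\mu0}$. This describes a very long cycle, the setting of the general tempo formula of ref. 4, or a cue in the middle of a very long sequence.

The coefficients have *backward reach* $s$ if $a_k=0$ for $k<-s$. These are exactly the coefficients produced by kernels that vanish for $t<-sT$.

**Sequence Fidelity.** Choose a tempo $d>0$, a latency $t_0\ge0$, and a starting pattern $\mu_0$. A copy of the tutor with this timing shows pattern $\mu(t)=\mu_0+\lfloor(t-t_0)/d\rfloor$ at time $t$. The *fidelity* over $P$ patterns is

$$F=\frac1{Pd}\int_{t_0}^{t_0+Pd}q_{\mu(t)}(t)\,dt. \tag{2}$$

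We do not require $d=T$. As a baseline, a sufficiently strong two-term rule with $a_0\ge0$ and $a_1>0$ has fidelity of order $P^{-1/4}$ at its own tempo (*SI Appendix*, 3). The constant-gain approximation in ref. 4 gives the faster decay $\mu^{-1/2}$ for the peaks, because it omits the renormalization of the pulse by $g(t)$.

**Related Works.** Broadening of Hebbian pulses is described for particular rules in refs. 3 and 4. Other studies improve recall by changing the network, using delays (1, 2), higher-order interactions (5), or extra dynamical variables (6, 7). We know of no earlier bound on fidelity over a whole class of kernels.

The closest mathematics concerns difference schemes for advection. Iserles (8) proved that a stable semidiscrete scheme with $s$ downwind points has order at most $2s+2$. Iserles and Strang (9) treated fully discrete and implicit schemes, and Jeltsch and Strack (10) bounded error constants. Biswas and Seibold (11) showed that a fixed linear scheme with a finite stencil cannot stay accurate for all time.

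Order barriers constrain a Taylor expansion at zero frequency. They do not exclude a kernel of low order that is tuned to $P$, works on a scattered set of frequencies, or is slightly unstable. Our Lemma 1 covers all these cases, with a constant independent of $s$. Its proof uses the positivity behind Loewner's theorem (12). Our examples are built from classical upwind, centered, and Gauss–Padé formulas. The idea of moving activity without distortion by derivative-shaped weights appears in Zhang (13).

**Kernels with Finite Backward Reach.**

**Proposition 1.** *There are absolute constants $c,C>0$ such that the following hold for Eq. 1, for all integers $s\ge0$ and $P\ge1$.*

- *Every kernel of backward reach $s$ has $F\le C\,P^{-1/(4s+6)}$ for all $d,t_0,\mu_0$.*
- *For every $d\ge1$, there are coefficients supported on $-s\le k\le s+2$ with $F\ge c\,P^{-1/(4s+6)}$ at tempo $d$ and $t_0=\mu_0=0$.*

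Fidelity $f$ is therefore attainable for all $P\le(c/f)^{4s+6}$ and for no $P>(C/f)^{4s+6}$.

The exponent has a simple interpretation. A pulse of width $L$ has height about $L^{-1/2}$ and occupies a frequency band of width $1/L$. On such a band, every stable kernel makes an error of at least about $L^{-(2s+3)}$ per pattern. The pulse thus survives for about $L^{2s+3}$ patterns.

For $s=0$ and large $P$, the optimal exponent $1/6$ is attained by

$$(a_0,a_1,a_2)\propto\Big(d-\tfrac{3-\lambda}2,\ \ 2-\lambda,\ \ -\tfrac{1-\lambda}2\Big),\qquad \lambda\asymp P^{-1/3}.$$

**Exponential Kernels.** Measured kernels are often fitted with exponential tails (14). We say the coefficients have *backward rank* $s$ if $a_{-k}=\sum_{j=1}^s\gamma_jr_j^k$ for $k\ge1$, with complex $\gamma_j$ and $|r_j|<1$. This holds whenever $w$ is a sum of $s$ decaying exponentials on $t<0$.

**Proposition 2.** *For each $s$ there are constants $c(s),C(s)>0$ such that every kernel of backward rank $s$ has $F\le C(s)P^{-1/(8s+6)}$ for all $P,d,t_0,\mu_0$. Conversely, for each $P$ and every sufficiently large $d$, some kernel of backward rank $s$ has $F\ge c(s)P^{-1/(8s+6)}$.*

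In particular, a single exponential depression window gives $F\le CP^{-1/14}$. The constant is independent of the window's amplitude and time constant, and of the potentiation window. Our matching examples have negative $r_j$, so we do not claim sharpness for nonoscillating exponentials.

**Recall Without Spreading.** Overlaps cannot remain above $\sqrt{2/\pi}$ by a fixed amount (Lemma 2). Define the ideal pulse

$$q^*_\mu(t)=\sqrt{\frac2\pi}\;\frac{\sin\pi(t/d-\mu)}{\pi(t/d-\mu)}.$$

At time $\mu d$ it has this maximal overlap with pattern $\mu$ and zero overlap with all others.

**Proposition 3.** *For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following hold for all sufficiently large $d$.*

- *For all sufficiently large $s$, some coefficients supported on $|k|\le s$ give $\|\boldsymbol q(t)-\boldsymbol q^*(t)\|\le\eta$ for $1\le t/d\le e^{c_\eta s}$.*
- *Some coefficients that decay faster than every power of $|k|$ give the same bound for all $t\ge d$.*

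Tracking $\boldsymbol q^*$ this closely keeps $F$ above a positive constant. By Proposition 1, the exponential duration in the first part is therefore optimal up to the value of $c_\eta$.

## Discussion

**Findings Relevant to Neuroscience.** The two sides of the plasticity window play different roles in this model. The pre-before-post side suffices to propagate a sequence, but extending it beyond $s+2$ patterns improves the best fidelity by at most a constant factor. Each additional pattern on the post-before-pre side improves the exponent. Since $s$ is the length of that side divided by $T$, a faster tutor also raises the ceiling on fidelity.

**Limitations and Future Work.** Our results concern the mean-field equations, so they ignore finite-size effects. The fidelity measure presumes a steady tempo. For $s=0$, our setting coincides with a semi-infinite sequence cued at its first pattern. For $s\ge1$, a cue at that boundary is not covered. The optimal kernels are tuned to $T$ and, in Propositions 1 and 2, to $P$. We have not studied their tolerance to mistuning.

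**Summary.** Linear Hebbian learning does not by itself force a recalled sequence to spread. Finite backward reach or rank does, at the rates given above.

---

# Supporting Information

Integrals, norms, and measures $|E|$ in $\theta\in[-\pi,\pi]$ refer to $d\theta/2\pi$. Put $z=e^{i\theta}$, $a(\theta)=\sum a_kz^k$, and $\hat q=\sum q_\mu z^\mu$. Eq. 1 gives

$$\hat q(\theta,t)=e^{-t+u(t)a(\theta)},\qquad u(t)=\int_0^tg. \tag{A.1}$$

## SI Appendix 1

**A barrier on arbitrary sets of frequencies.** Exact translation has symbol $i\theta$. We bound the set on which a symbol can imitate it.

**Lemma 1.** *Let $b$ have absolutely summable complex Fourier coefficients, and let $\kappa=\int(\Re b)_+$. For all $\eta>0$,*

$$\big|\{\theta:|b(\theta)-i\theta|\le\eta\}\big|\le C_1\big(\eta^{1/n}+\kappa/\eta\big).$$

*If $b$ has backward reach $s$, this holds with $n=2s+3$ and $C_1$ absolute. If $b$ has backward rank $s$, it holds with $n=4s+3$ and $C_1$ depending only on $s$.*

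*Proof.* In the reach case, $z^sb$ extends analytically to the unit disc. In the rank case, $b$ extends with at most $s$ simple poles. Adding a polynomial in $z$ preserves both properties.

*Step 1: reduction to $\kappa=0$.* If $\kappa>0$, uniform approximation gives a polynomial $h(z)$ with $\Re h\ge(\Re b)_+$ on the circle and $0<h(0)\le2\kappa$. The function $\Re[h/(h+\eta)]$ is nonnegative, is at least $1/2$ where $|h|\ge\eta$, and has mean $h(0)/(h(0)+\eta)$. Hence $|\{|h|\ge\eta\}|\le4\kappa/\eta$. It suffices to treat $b-h$ with tolerance $2\eta$.

We may thus assume $\Re b\le0$. Call the set in the lemma $E$, and assume $|E|>0$.

*Step 2: test functions.* Fix $\zeta\le\pi/8$ and an integer $p$. Some interval of length $\zeta$ contains a fraction at least $c\zeta$ of $E$. Cut this part of $E$ into $2p+1$ consecutive pieces of equal Lebesgue measure $2\ell$. Keep alternate pieces, $p+1$ in all, and pick a reference point in each.

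Choose $\theta_0$ in the interval so that the reference points sum to zero in the coordinate $x=\tan\frac{\theta-\theta_0}2$. The pieces become sets $X_0,\dots,X_p\subset[-\frac15,\frac15]$ of Lebesgue measure at least $\ell$, with $\operatorname{dist}(X_i,X_j)\ge|i-j|\ell$. The disc becomes the upper half-plane. After subtracting $i\theta_0$ from $b$, we have $|b-2i\arctan x|\le\eta$ on these sets.

Let the $x_j$ be independent and uniform on $X_j$, and let square brackets denote divided differences. For $k\le p$, define a bounded real function $\psi_k$ by $\int f\psi_k\,dx=\mathbb E\,f[x_0,\dots,x_k]$ for all $f$. It annihilates polynomials of degree less than $k$. Since $\prod_{i\ne j}|x_j-x_i|\ge\ell^kj!(k-j)!$,

$$\|\psi_k\|^2\le\ell^{-(2k+1)}\,4^k/(k!)^2. \tag{A.2}$$

With independent copies $x_j'$,

$$\iint f[x,x']\,\psi_k(x)\psi_l(x')\,dx\,dx'=\mathbb E\,f[x_0,\dots,x_k,x_0',\dots,x_l']. \tag{A.3}$$

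We also use the Hermite–Genocchi formula. A divided difference on $m$ nodes $y_i$ equals $\mathbb Ef^{(m-1)}(Y)/(m-1)!$, where $Y$ is a convex combination of the nodes with weights uniform on the simplex. This variable satisfies

$$\mathbb EY^2=\frac{(\sum y_i)^2+\sum y_i^2}{m(m+1)}.$$

*Step 3: a positivity inequality.* Put $r=s$ in the reach case and $r=0$ in the rank case. Let

$$\beta=(1+x^2)^rb,\qquad f=2(1+x^2)^r\arctan x.$$

Let $\psi$ be a complex combination of the $\psi_k$. Its Cauchy transform $\Psi(x)=\int\psi(x')\,dx'/(x'-x)$ lies in the Hardy space $H^2$ of the upper half-plane, with $\|\Psi\|\le2\pi\|\psi\|$. The Cauchy transform $\Psi^*$ of $\bar\psi$ has boundary values $\overline\Psi+2\pi i\bar\psi$.

Suppose $\beta\Psi\Psi^*\in H^1$. Its integral over $\mathbb R$ is then zero, and taking real parts gives

$$2\pi\,\Im\int\beta\Psi\bar\psi=\int\Re\beta\,|\Psi|^2\le0.$$

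On the support of $\psi$ we have $|\beta-if|\le2^r\eta$. Symmetrizing the principal value gives $\Re\int f\Psi\bar\psi=-\frac12\iint f[x,x']\bar\psi(x)\psi(x')$. Therefore

$$-\iint f[x,x']\,\bar\psi(x)\psi(x')\,dx\,dx'\le4\pi\,2^r\eta\,\|\psi\|^2. \tag{A.4}$$

*Step 4: finite reach.* Take $\zeta=\pi/8$, $p=s+1$, and $\psi=\psi_{s+1}$. The function $\beta$ is analytic in the upper half-plane and is $O(|x|^{2s})$ at infinity, while $\Psi=\Psi^*=O(|x|^{-s-2})$. So Eq. A.4 applies.

By Leibniz's rule, $f^{(2s+1)}$ is rational with poles only at $\pm i$. Near these points $f$ is $(x\mp i)^s\log(x\mp i)$ times an analytic function, plus an analytic function, so the poles have order at most $s+1$. The expansion of $f$ at $+\infty$ shows that $f^{(2s+1)}=O(x^{-2s-2})$. Comparing leading terms at $x=i$ now gives

$$f^{(2s+1)}(x)=\frac{2^{2s+1}(s!)^2}{(1+x^2)^{s+1}}.$$

Define $c_j=4^j(j!)^2/(2j+1)!$. These numbers decrease from $c_0=1$ and satisfy $c_j\ge1/(2j+1)$. Differentiating twice more,

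$$-\frac{f^{(n)}(x)}{n!}=\frac{2c_s}n\,\frac{1-(2s+3)x^2}{(1+x^2)^{s+3}}\ge\frac{2c_s}{n}\big(1-(3s+6)x^2\big).$$

In Eq. A.3 there are $m=2s+4$ nodes. The diameters of the $X_j$ sum to at most $2/5$, so our choice of $\theta_0$ makes the sum of the nodes at most $4/5$ in absolute value. Thus

$$(3s+6)\,\mathbb EY^2\le\frac{3m}2\cdot\frac{16+m}{25\,m(m+1)}<\frac12.$$

The left side of Eq. A.4 is therefore at least $c_s/n\ge n^{-2}$. Since $\ell\ge c|E|/n$ and $n^n\le C^n((s+1)!)^2$, Eq. A.2 gives $\|\psi\|^2\le(C/|E|)^n$. Taking $n$th roots in Eq. A.4 yields $|E|\le C\eta^{1/n}$ with $C$ absolute.

*Step 5: finite rank.* Take $p=2s+1$ and $\psi=\sum\alpha_k\psi_k$, summed over odd $k\le2s+1$. Choose a unit vector $\alpha\in\mathbb C^{s+1}$ such that $\Psi$ vanishes at the poles of $b$. Then $b\Psi\in H^2$, and Eq. A.4 applies.

As $\zeta\to0$, Eq. A.3 converges, uniformly in the sets $X_j$, to the Taylor coefficient $f^{(k+l+1)}(0)/(k+l+1)!=\int_{-1}^1(i\tau)^{k+l}d\tau$. Because the indices are odd, the left side of Eq. A.4 approaches

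$$\int_{-1}^1\Big|\sum\alpha_k(i\tau)^k\Big|^2d\tau$$

uniformly in $\alpha$. This form is positive definite. For a small $\zeta$ depending only on $s$, the left side is thus at least $c(s)>0$. By Eq. A.2, the right side is at most $C(s)\eta|E|^{-(4s+3)}$. □

## SI Appendix 2

**From the symbol to the nonlinear dynamics.** The gain makes the clock $u(t)$ irregular. The next lemma limits this irregularity.

**Lemma 2.** *Solutions of Eq. 1 satisfy $g\|A\boldsymbol q\|\le1$, $\|\boldsymbol q\|\le\min(1,\sqrt{2/\pi}+e^{-t})$, and $\|\dot{\boldsymbol q}\|\le2$. Every set $\{t:g(t)\ge\text{const}\}$ is an interval.*

*Proof.* The bounds follow from $\sqrt x\,G(x+\rho^2)\le\sqrt{2/\pi}$. For the last claim, assume $a\not\equiv0$ and put $H=\|A\boldsymbol q\|^2$. By Eq. A.1, $\dot H=2H\chi$ with $\chi=-1+g\,r(u)$, where $r(u)$ is the mean of $\Re a$ under the weight $|a|^2e^{2u\Re a}$. The derivative $r'$ is twice a variance, so

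$$\dot\chi=2HG'r\,\chi+g^2r'\ge(2HG'r)\,\chi.$$

Once $\chi$ is nonnegative, it stays so. Hence $H$ first decreases and then increases, with either phase possibly absent, and $g$ does the opposite. □

*Proof of the upper bounds in Propositions 1 and 2.* Take $n\ge3$ and $C_1$ from Lemma 1. Constants below depend only on $C_1$. For real $Q\ge1$, set $\varepsilon=Q^{-1/n}$ and $J=[t_0+Qd,\,t_0+2Qd]$. We show that

$$\frac1{Qd}\Big|\int_Jq_{\mu(t)}(t)\,dt\Big|\le C\sqrt\varepsilon. \tag{A.5}$$

Summing over $Q=P/2,P/4,\dots$ leaves an initial interval of length less than $2d$ and gives $F\le CP^{-1/(2n)}$, as required.

*Step 1: fast tempos.* We have $\sum_\mu\max_Jq_\mu^2\le1+2\int_J\|\boldsymbol q\|\|\dot{\boldsymbol q}\|\le1+4Qd$. If $Qd\le1/\varepsilon$, Cauchy–Schwarz bounds the left side of Eq. A.5 by $(5/(\varepsilon Q))^{1/2}\le\sqrt5\,\varepsilon$. Assume from now on that $Qd>1/\varepsilon$.

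*Step 2: an effective growth rate.* Define

$$K=\varepsilon^{-1/2},\qquad M=\min_{t\in J}\frac{t+\log K}{u(t)},\qquad j(t)=t+\log K-Mu(t),\qquad b=d\Big(\frac aM-1\Big).$$

Then $j\ge0$ on $J$, $j'=1-Mg$, and $\hat q=Ke^{-j}e^{(Mu/d)b}$. Let $S=\{\Re b>0\}$. At the minimizing time, $j=0$ and $Mu/d\ge Q$, so

$$1\ge\int_S|\hat q|^2\ge K^2\int_S(1+2Q\,\Re b).$$

Hence $|S|\le\varepsilon$ and $\int(\Re b)_+\le\varepsilon/Q$. The set $S$ contributes at most $\sqrt\varepsilon$ to any overlap $q_\mu=\int\hat qe^{-i\mu\theta}$. From here on we restrict $\theta$ to $S^c$, where $|\hat q|\le Ke^{-j}$.

By Lemma 2, the times in $J$ with $Mg<1/2$ form at most two intervals. On these, $j'>1/2$, so they contribute at most $4K/(Qd)\le4\sqrt\varepsilon$ to Eq. A.5. The remaining times, if any, form an interval $[t_1,t_2]$. On it, $\|\omega\hat q\|\le3$, where $\omega=1+|a|/M$. It remains to bound $\int_{S^c}|I|$, where

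$$I(\theta)=\frac1{Qd}\int_{t_1}^{t_2}\hat q(\theta,t)\,e^{-i\mu(t)\theta}dt.$$

*Step 3: two bounds on $I$.* First, $|I|\le B:=(Qd)^{-1}\int_{t_1}^{t_2}|\hat q|\,dt$, and $\|\omega B\|\le3$.

Second, $\partial_t\hat q=(b/d)\hat q-j'(a/M)\hat q$. Duhamel's formula gives $|I|\le XY$, where

$$X=\sup_{t'\in[t_1,t_2]}\frac1{Qd}\Big|\int_{t'}^{t_2}e^{b(t-t')/d-i\mu(t)\theta}dt\Big|,\qquad Y=\int\omega|\hat q|\,d\nu(t).$$

Here $\nu$ is a unit mass at $t_1$ plus the measure $|j'|\,dt$ on $[t_1,t_2]$. Using $|\hat q|\le Ke^{-j}$,

$$Y\le(K\omega)^{1/3}Z,\qquad Z=\int(\omega|\hat q|)^{2/3}e^{-j/3}d\nu.$$

By Lemma 2, $j$ has at most three monotone pieces, so $\int e^{-j/3}d\nu\le10$. Minkowski's inequality then gives $\|Z\|_3\le C$.

*Step 4: the size of $X$.* The integral defining $X$ covers at most two partial pattern intervals and at most $Q$ full ones. The full ones form a geometric series with ratio $e^{b-i\theta}$. Since $\Re b\le0$,

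$$X\le\frac2Q+\min\Big(1,\frac2{|b|}\Big)\min\Big(1,\frac2{Q\,|1-e^{b-i\theta}|}\Big).$$

Let $\Delta_m=|b-2\pi im-i\theta|$, and let $m\in\mathbb Z$ minimize it. Then $|1-e^{b-i\theta}|\ge c\min(1,\Delta_m)$. If $\Delta_m<1$, then also $|b|\ge2\pi|m|-\pi-1$. In every case,

$$X\le\frac CQ+\frac C{(1+|m|)(1+Q\Delta_m)}.$$

For each fixed $m$, Lemma 1 applied to $b-2\pi im$ gives $|\{\Delta_m\le2^l/Q\}|\le C2^{l/3}\varepsilon$ for all $l\ge0$. Hence $\int(1+Q\Delta_m)^{-6/5}\le C\varepsilon$. Summing over $m$ gives $\int_{S^c}X^{6/5}\le C\varepsilon$.

*Step 5: conclusion.* The two bounds of Step 3 give

$$|I|\le B^{1/4}(XY)^{3/4}\le K^{1/4}(\omega B)^{1/4}Z^{3/4}X^{3/4}.$$

Hölder's inequality with exponents $8$, $4$, and $8/5$ yields $\int_{S^c}|I|\le C\varepsilon^{-1/8}\varepsilon^{5/8}=C\sqrt\varepsilon$. □

## SI Appendix 3

**Kernels that attain the bounds.** All our examples have the form

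$$a=M(1+b/d),\qquad b=-D+i(\theta+\Phi),\qquad M\ge10\sqrt{\sigma^2+\rho^2},$$

where $b$ has real, absolutely summable coefficients. The real functions $D$ and $\Phi$ are the damping and the phase error. With $v=Mu/d$ and $R=e^{Mu-t}$, we have $\hat q=Re^{vb}$ and $\dot R/R=Mg-1$. Write $y=\sin^2(\theta/2)$.

**Lemma 3.** *For each $C_0\ge1$ there are $\Lambda\ge1$, $\varepsilon_0\in(0,1/\Lambda]$, and $c>0$ with the following property. Let $n\ge3$, $\varepsilon=P^{-1/n}\le\varepsilon_0$, and $\lambda=\Lambda\varepsilon$. Suppose $d\ge1$, $|b|\le10d$, and*

1. *$D/y$ is positive and nondecreasing on $(0,\pi]$, and $D(1)\le C_0$;*
2. *$D\ge\lambda(|\theta|/C_0)^{n-1}$ for all $\theta$;*
3. *$D\le\lambda(C_0|\theta|)^{n-1}$ and $|\Phi|\le C_0|\theta|D/\lambda$ for $|\theta|\le\lambda$.*

*Then $F\ge c\sqrt\varepsilon$ at tempo $d$ and $t_0=\mu_0=0$.*

*Proof.* Constants depend only on $C_0$. Let $\delta=\delta(v)$ be the largest $\theta\le\pi$ with $vD(\theta)\le1$. By condition 1, $vD\ge(2\theta/(\pi\delta))^2$ for $|\theta|>\delta$. Hence

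$$\int e^{-2vD}\ge c\delta,\qquad\int e^{-vD/2}\le C\delta,\qquad\int|\theta|e^{-vD/2}\le C\delta^2. \tag{A.6}$$

*The gain.* Since $\|A\boldsymbol q\|\le11M\|\boldsymbol q\|$, we have $Mg>2$ whenever $\|\boldsymbol q\|\le1/30$. As $\|\boldsymbol q\|\le R$, it follows that $R\ge1/30$ at all times. Next,

$$\frac{d}{dt}\log\|\boldsymbol q\|=-1+Mg\,\big(1-\langle D\rangle/d\big),$$

where $\langle D\rangle$ is the mean of $D$ under the weight $e^{-2vD}$. By Eq. A.6, $\langle D\rangle\le C/v\le1/2$ once $v$ exceeds a constant $v_0$. For $v\le v_0$, condition 1 gives $\delta\ge c$ and so $\|\boldsymbol q\|\ge c$. Afterward, $\|\boldsymbol q\|$ increases whenever it is below $1/30$. Thus $c\le\|\boldsymbol q\|\le1$ always. Since $v-t/d=(\log R)/d$, we obtain

$$R\asymp\delta^{-1/2},\qquad|q_\mu|\le C\sqrt\delta,\qquad-4\le v-t/d\le C+\log(\pi/\delta). \tag{A.7}$$

*The overlap.* For $\mu=\lfloor t/d\rfloor$,

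$$q_\mu=R\int e^{-vD}\cos\big(v\Phi+(v-\mu)\theta\big).$$

One minus the cosine is at most $|\theta|\,[(2+C_0vD)/\lambda+|v-\mu|]$. This follows from condition 3 if $|\theta|\le\lambda$, and it is trivial otherwise. By Eq. A.6, $q_\mu\ge R\delta\,[c-C\delta(1/\lambda+|v-\mu|)]$. By Eq. A.7, there is therefore a constant $c_*\in(0,1)$ such that

$$q_{\lfloor t/d\rfloor}(t)\ge c\sqrt\delta\qquad\text{whenever }\delta\le c_*\lambda. \tag{A.8}$$

*The bandwidth.* Let $\delta_*=(P\lambda)^{-1/(n-1)}$, which lies between $\varepsilon/\sqrt\Lambda$ and $\varepsilon$. For $8\le t/d\le P$ we have $v\ge t/(2d)$, so condition 2 gives

$$\delta\le C_0\delta_*\sqrt{2Pd/t}.$$

For $\gamma\in(0,1/2)$, the times $t\le\gamma Pd$ therefore contribute at least $-8/P-C\gamma^{3/4}\sqrt{\delta_*}$ to $F$.

Take $\Lambda\ge C_0\sqrt{2/\gamma}/c_*$ and $\varepsilon_0$ small enough that $\gamma P\ge8$. Then Eq. A.8 applies throughout $\gamma Pd\le t\le Pd$. Conditions 2 and 3 give $\delta_*/(2C_0)\le\delta(2P)\le\lambda$. If $v$ reached $2P$ by time $Pd$, Eq. A.7 would give $P\le C+\log(2\pi C_0/\delta_*)$. This is false for small $\varepsilon_0$, because $P\ge\varepsilon^{-3}$. So $\delta\ge\delta_*/(2C_0)$ up to time $Pd$, and

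$$F\ge(c-C\gamma^{3/4})\sqrt{\delta_*}-8\varepsilon^3.$$

Choose $\gamma$, then $\Lambda$, then $\varepsilon_0$. □

**One forward term.** The symbol $b=z-1$ is the two-term rule with $d=1+a_0/a_1$. Eqs. A.7 and A.8 hold for it with $\lambda=1$ and $\delta\asymp(1+v)^{-1/2}$. The overlaps $q_\mu=Re^{-v}v^\mu/\mu!$ are nonnegative. For $t\le d$, Eq. A.7 bounds $v$ by a constant, so $q_0\ge c$. It follows that $F\asymp P^{-1/4}$ at tempo $d$ and $t_0=\mu_0=0$.

*Proof of the lower bound in Proposition 1.* With $c_j$ as in Lemma 1, the classical series for $\arcsin x/\sqrt{1-x^2}$ gives $\theta=\sin\theta\sum_{j\ge0}c_jy^j$ for $|\theta|<\pi$. Take

$$b=i\sin\theta\sum_{j<s}c_jy^j-c_sy^s\Big[(1-z)+\frac{1-\lambda}2(1-z)^2\Big].$$

Its coefficients are real and supported on $[-s,s+2]$. It interpolates between the classical upwind formulas of orders $2s+1$ and $2s+2$. Using $(1-z)^2=-4yz$,

$$D=c_sy^{s+1}\big[2\lambda+4(1-\lambda)y\big],\qquad\Phi=\sin\theta\Big[2(1-\lambda)c_sy^{s+1}-\sum_{j>s}c_jy^j\Big].$$

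We have $D\le4$, $|b|\le4+\pi+2<10$, and $\theta^2/\pi^2\le y\le\theta^2/4$. For $|\theta|\le\lambda$, we also have $D\le3\lambda y^{s+1}$ and $|\Phi|\le2|\theta|c_sy^{s+1}$. Conditions 1–3 therefore hold with $n=2s+3$ and $C_0=2\pi$. This proves the claim when $P^{-1/(2s+3)}\le\varepsilon_0$.

Otherwise it suffices to achieve $F\ge c$. If $P^{-1/3}>\varepsilon_0$, use the two-term rule. If not, use the largest $s'<s$ with $P^{-1/(2s'+3)}\le\varepsilon_0$. Maximality gives $P^{-1/(2s'+3)}\ge\varepsilon_0^{5/3}$, so Lemma 3 gives $F\ge c$. □

*Proof of the lower bound in Proposition 2.* Constants may now depend on $s$. Let $L_k$ be the Legendre polynomials, and let $\tau_0,\dots,\tau_{2s}$ be the zeros of $L_{2s+1}-\lambda L_{2s}$. By orthogonality, the interpolatory quadrature on $[-1,1]$ with these nodes is exact through degree $4s$.

For small $\lambda>0$, its nodes and weights $\omega_j$ are close to those of Gauss quadrature. The middle node is $\tau_0=\lambda/(2s+1)+O(\lambda^2)>0$, so exactly $s$ nodes are negative. With $x=\tan(\theta/2)$, take

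$$b=\sum_j\omega_j\frac{ix}{1-i\tau_jx}=\sum_j\frac{\omega_j(z-1)}{(1-\tau_j)z+1+\tau_j}.$$

Only the negative nodes give poles in the disc, and no pole lies on the circle. So $b$ has backward rank $s$.

Since $i\theta=\int_{-1}^1ix\,d\tau/(1-i\tau x)$, exactness shows that $b-i\theta$ is a real multiple of $x^{4s+2}$ plus $O(|x|^{4s+3})$. This holds for $|\theta|\le1$, uniformly in small $\lambda$. Hence $\Phi=O(|\theta|^{4s+3})$, and the rational function $D$ vanishes to order at least $4s+2$. Counting degrees and letting $x\to\infty$ gives

$$D=\sum_j\frac{\omega_j\tau_jx^2}{1+\tau_j^2x^2}=\Gamma\prod_j\frac{x^2}{1+\tau_j^2x^2},\qquad\Gamma=\Big(\sum_j\frac{\omega_j}{\tau_j}\Big)\prod_j\tau_j^2\asymp\lambda.$$

Each factor lies between $y$ and $x^2$, and its ratio to $y$ increases on $(0,\pi)$. Conditions 1–3 thus hold with $n=4s+3$. Lemma 3 applies for large $P$ and any $d\ge\max(1,\sup|b|/10)$. The two-term rule covers bounded $P$. □

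*Proof of Proposition 3.* Take $b=i\Omega$, with $\Omega$ real and odd and $|\Omega|\le\pi$. Then $\|\boldsymbol q\|=R$, and

$$\frac{\dot R}R=-1+\sqrt{\frac{2/\pi}{(\sigma^2+\rho^2)/M^2+R^2(1+\|\Omega\|^2/d^2)}}.$$

So $R$ decreases from 1 toward an equilibrium, which tends to $\sqrt{2/\pi}$ as $M,d\to\infty$. Together with Lemma 2, this gives $|R-\sqrt{2/\pi}|\le\eta/4$ for $t\ge d$, once $M$ and $d$ are large. It also gives $|v-t/d|\le2/d$. The transform of $\boldsymbol q^*$ is $\sqrt{2/\pi}\,e^{i\theta t/d}$, so Parseval's identity yields

$$\|\boldsymbol q-\boldsymbol q^*\|\le\frac\eta4+\frac{2\pi}d+\Big\|\min\Big(2,\frac td\,|\Omega-\theta|\Big)\Big\|.$$

Take $d\ge8\pi/\eta$ and $\zeta=\pi\eta^2/64$. The frequencies $|\theta|>\pi-\zeta$ contribute at most $\eta/4$ to the last term.

For the first claim, take $\Omega=\sin\theta\sum_{j<s}c_jy^j$. Since $c_{j+s}\le c_j$, we have $|\Omega-\theta|\le\pi y^s$. Define $c_\eta$ by $e^{-c_\eta}=\cos(\zeta/2)$. For $t/d\le e^{c_\eta s}$, the remaining frequencies contribute at most $\pi e^{-c_\eta s}$, which is below $\eta/4$ for large $s$.

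For the second claim, take a smooth, odd, periodic $\Omega$ with $|\Omega|\le\pi$ and $\Omega=\theta$ for $|\theta|\le\pi-\zeta$. Its Fourier coefficients decay faster than every power, and the remaining frequencies contribute nothing at any time. □
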